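# Exact Convergence Conditions for Single Observation Adaptive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single observation search estimates a noisy objective function by averaging over shrinking balls, and reports the best point among an initial portion of its sample. Kiatsupaibul, Smith and Zabinsky proved its almost sure convergence on mixed discrete-continuous domains, for bounded noise and a restricted range of polynomial schedules. We give necessary and sufficient conditions for this guarantee, allowing arbitrary monotone schedules and heavy-tailed noise. For their class of samplers, the restriction to an initial portion of the sample cannot be dropped. It can be dropped once the radii are randomized.

*Keywords:* Simulation optimization, adaptive random search, shrinking balls, heavy tails, martingales

## 1. Introduction

A black-box objective observed with noise poses two difficulties. The search must explore the whole feasible set, and it must not be misled by the most favorable of its many errors. The second difficulty is greater for an adaptive search, because the errors then influence where later observations are taken.

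The problem studied here, (P1), is

$$f^*=\min_{x\in S}f(x),\qquad f(x)=\mathbb E[g(x,\xi)],\tag{1}$$

where only $g$ can be observed. The set $S\subset\mathbb R^d$ is a finite union of compact convex sets, whose largest dimension is denoted by $d^*$.

One way to control the noise is to replicate observations [1]. For example, Zhou and Spall [18] recently analyzed such a method with nonadaptive sampling and sub-Gaussian noise. Another way is to observe each point once and average over its neighbors. For independently sampled points, this idea was developed by Devroye [5], Baumert and Smith [3], and Andradóttir and Prudius [1], and it is related to uniform consistency in kernel regression [7]. Fan and Hu [8] and Zhang and Hu [17] use shrinking balls within particular adaptive algorithms for Lipschitz objectives.

The closest work is that of Kiatsupaibul, Smith and Zabinsky [12, 13]. Their single observation search algorithms (SOSA) admit every adaptive sampler whose density is bounded below. SOSA uses radii $r_n\to0$, and at iteration $n$ it reports the best of the first $i_n$ sample points. Theorem 2 of [13] gives almost sure convergence of the estimated optimal value when the noise is bounded, $r_n=\Omega(n^{-(1-\gamma)/d^*})$ with $1/2<\gamma<1$, and $i_n\le n^s$ with $s<\gamma$. For noise of bounded variance, those papers obtain convergence in probability.

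This paper determines exactly when the almost sure guarantee holds. Put

$$a_n=r_n^{d^*},\qquad V_n=a_1+\dots+a_n .$$

Let $\zeta$ be a centered random variable whose tails dominate those of the noise, and whose negative part $\zeta^-$ has a moment of some order above one. Our main result (Theorem 2) is that SOSA converges for all admissible problems and samplers **if and only if**

$$i_n/V_n\to0\tag{C1}$$

and

$$\sum_{n=1}^\infty\min\{1,i_na_n\}\,\mathbb P(\zeta<-\varepsilon V_n)<\infty\quad\text{for every }\varepsilon>0.\tag{C2}$$

When $\zeta$ has finite variance, (C1) alone is necessary and sufficient. Theorem 3 removes (C1) when $r_n=\Omega(n^{-\beta})$ for some $\beta<1/d^*$ and the radii are randomized. No randomization is needed if the sampling densities grow at most polynomially.

For $r_n\asymp n^{-(1-\gamma)/d^*}$ and $i_n\asymp n^s$, the results compare as follows.

| | Radii | Slowing | Noise | Status |
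|---|---|---|---|---|
| [13, Theorem 2] | $1/2<\gamma<1$ | $s<\gamma$ | bounded | sufficient |
| Theorem 2 | $0<\gamma<1$ | $s<\gamma$ | $\mathbb E(\zeta^-)^{\min\{1,s+\gamma\}/\gamma}<\infty$ | necessary and sufficient |
| Theorem 3 | $0<\gamma<1$, randomized | none ($i_n=n$) | $\mathbb E(\zeta^-)^{1/\gamma}<\infty$ | necessary and sufficient |

Several ingredients are borrowed. The martingale structure, and the separation of errors observed before and after a point is sampled, come from [12]. Our truncation argument follows Fuk and Nagaev [9], and (C2) is a series of Baum–Katz type [2]. The counterexample for (C1) adapts the bisection adversary of online learning and adaptive sampling [4, 14, 16]. The idea that smoothing defeats such an adversary is taken from [10, 15].

## 2. Single Observation Search Algorithms

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$. We state the algorithm of [13] together with an optional randomization of its radii.

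**SOSA, cf. [12, 13].** The inputs are:

- sampling distributions $q_n$ on $S$, each of which may depend on the first $n-1$ iterations;
- radii $r_n\downarrow0$, with the unit of length chosen so that $0<r_n\le1$;
- a slowing sequence of integers $1\le i_n\le n$ with $i_n\uparrow\infty$.

For $n=1,2,\dots$, perform the following steps.

**Step 1:** Draw $X_n$ from $q_n$.

**Step 2:** Set $R_n=\theta_nr_n$. In the *original* algorithm, $\theta_n=1$. With *randomized radii*, $\theta_n$ is uniform on $[1,2]$ and independent of $X_n$ and the past.

**Step 3:** Observe $Y_n=g(X_n,\xi_n)$, where $\xi_n$ is a copy of $\xi$ independent of everything generated so far.

**Step 4:** With $I_k(x)=\mathbf 1\{\|X_k-x\|\le R_k\}$, compute at each sampled point

$$L_n(x)=\sum_{k\le n}I_k(x),\qquad \hat f_n(x)=\frac1{L_n(x)}\sum_{k\le n}I_k(x)Y_k.\tag{2}$$

**Step 5:** Report a minimizer $x_n^*$ of $\hat f_n$ over $\{X_1,\dots,X_{i_n}\}$, and the value $\hat f_n^*=\hat f_n(x_n^*)$.

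We say that SOSA *converges* if, with probability one (w.p.1), both $\hat f_n^*\to f^*$ and $f(x_n^*)\to f^*$. Statements below apply to both kinds of radii unless one is specified.

## 3. Convergence Analysis

**Assumption 1:** $S=S_1\cup\dots\cup S_K$, where each piece $S_i$ is compact and convex of dimension $d_i$, and $d^*=\max_id_i\ge1$.

Finite sets are already settled by [13, Corollary 1]. After discarding redundant singletons, we may suppose that every zero-dimensional piece is an isolated point of $S$.

Let $\mu_i$ be normalized $d_i$-dimensional volume on $S_i$, and let $\mu=K^{-1}\sum_i\mu_i$. There are constants $c_1,c_2>0$ such that

$$\mu(B(x,r))\ge c_1r^{d^*}\quad\text{for }x\in S,\ 0<r\le1,\tag{3}$$

$$\mu(B(x,r))\le c_2r^{d^*}\quad\text{if }B(x,r)\text{ meets no piece of dimension below }d^*.\tag{4}$$

Inequality (4) is immediate. For (3), let $x\in S_i$ and $\Delta=\max\{1,\operatorname{diam}S\}$. The set $x+(r/\Delta)(S_i-x)$ lies in $S_i\cap B(x,r)$ and has $\mu_i$-measure $(r/\Delta)^{d_i}$.

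**Assumption 2:** $f$ is continuous on $S$.

Write $Z(x)=g(x,\xi)-f(x)$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Assumption 3:** There are $t_0\ge0$ and a mean-zero random variable $\zeta$, with $\mathbb E(\zeta^-)^p<\infty$ for some $p\in(1,2]$, such that for all $x\in S$ and $t\ge t_0$,

$$\mathbb P(Z(x)<-t)\le G(t):=\mathbb P(\zeta<-t),\qquad \mathbb P(Z(x)>t)\le\mathbb P(\zeta>t).$$

The law of the noise may depend on $x$, and the upper tail of $\zeta$ needs only a first moment. Assumption 3 implies that $\sup_x\mathbb E(Z(x)^-)^p<\infty$ and that $\bar G(t)=\sup_x\mathbb P(|Z(x)|>t)$ is integrable on $(0,\infty)$. In particular, the family $\{Z(x)\}$ is uniformly integrable.

**Assumption 4:** For some constant $\delta>0$, every $q_n$ has a density with respect to $\mu$ that is at least $\delta$.

This is Assumption 4 of [13], with the uniform lower bound on the mixture weights that is used in the proof there. By (3), with $c=\delta c_1$,

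$$q_n(B(x,r_n))\ge c\,a_n\quad\text{for all }x\in S\text{ and all }n.\tag{5}$$

Let $\mathcal G_n=\sigma(X_k,\theta_k,\xi_k:k\le n)$ and $\mathcal F_n=\mathcal G_n\vee\sigma(X_{n+1},\theta_{n+1})$. Given $\mathcal F_{n-1}$, the error $Z_n=Y_n-f(X_n)$ has the law of $Z(x)$ at $x=X_n$. A *selection rule* is a sequence $J_k\in\{0,1\}$ in which each $J_k$ is $\mathcal F_{k-1}$-measurable.

Set $V_0=0$ and $M_n(x)=\sum_{k\le n}I_k(x)Z_k$. Since $f$ is uniformly continuous and $R_k\le2r_k\to0$, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$\left|\hat f_n(x)-f(x)-\frac{M_n(x)}{L_n(x)}\right|\le\varepsilon+\frac{C_\varepsilon}{L_n(x)}\quad\text{whenever }L_n(x)\ge1.\tag{6}$$

Assumptions 1–4 are in force in Lemmas 1–4 and Theorem 1.

**Lemma 1.** *If $0\le j<n$ and $X$ is a $\mathcal G_j$-measurable point of $S$, then*

$$\mathbb P\Big(\sum_{j<k\le n}I_k(X)\le \tfrac c2(V_n-V_j)\Big)\le e^{-c(V_n-V_j)/8}.$$

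*Proof.* By (5), $\mathbb E[e^{-I_k(X)}\mid\mathcal G_{k-1}]\le\exp\{-(1-e^{-1})ca_k\}$ for $k>j$. Iterate this bound and apply Markov's inequality, noting that $1-e^{-1}-\frac12>\frac18$. □

The first theorem treats each sample point separately. It yields the upper half of the convergence of $\hat f_n^*$.

**Theorem 1.** *If $V_n\to\infty$, then w.p.1, $\hat f_n(X_j)\to f(X_j)$ for every $j$, and $\limsup_n\hat f_n^*\le f^*$.*

*Proof.* Fix $j$. For $k>j$ let $J_k=I_k(X_j)$ and $T_k=L_k(X_j)$. Both are $\mathcal F_{k-1}$-measurable, and $T_k\uparrow\infty$ w.p.1 by Lemma 1.

Put $\tilde Z_k=Z_k\mathbf 1\{|Z_k|\le T_k\}$. Distinct indices with $J_k=1$ have distinct values of $T_k$. Hence

$$\mathbb E\sum_{k>j}J_k\mathbf 1\{\tilde Z_k\ne Z_k\}\le\sum_{t\ge1}\bar G(t)<\infty$$

and

$$\mathbb E\sum_{k>j}\frac{J_k\tilde Z_k^2}{T_k^2}\le\sum_{t\ge1}\frac1{t^2}\int_0^t2u\bar G(u)\,du\le4\int_0^\infty\bar G(u)\,du<\infty.$$

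Thus, w.p.1, only finitely many selected errors are truncated, and the martingale

$$\sum_{k>j}J_k\big(\tilde Z_k-\mathbb E[\tilde Z_k\mid\mathcal F_{k-1}]\big)/T_k$$

converges. Uniform integrability gives $\mathbb E[\tilde Z_k\mid\mathcal F_{k-1}]\to0$. By Kronecker's lemma, $M_n(X_j)/L_n(X_j)\to0$, and (6) proves the first assertion.

Since $i_n\to\infty$, it follows that $\limsup_n\hat f_n^*\le\inf_jf(X_j)$. By Lemma 1, infinitely many $X_k$ lie within $2r_k$ of a fixed minimizer of $f$. So this infimum equals $f^*$. □

The lower half requires control of all eligible points at once. When $V_n\to\infty$, define

$$n_\ell=\max\{n:V_n\le2^\ell\},\qquad m_\ell=i_{n_\ell}.$$

Then $2^\ell-1<V_{n_\ell}\le2^\ell$. The next lemma shows that (C2) excludes any single error large enough to spoil an estimate.

**Lemma 2.** *Suppose that $V_n\to\infty$ and (C2) holds, and let $\eta>0$. Then w.p.1 the following is true for all large $\ell$. If $j\le m_\ell$, $k\le n\le n_\ell$, $L_n(X_j)\le2^\ell$ and $I_k(X_j)=1$, then $Z_k\ge-\eta2^\ell$.*

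*Proof.* Put $v=2^\ell$ and $b_\ell=\min\{n_\ell,m_\ell v\}$. Call an index $k\le n_\ell$ *exposed* if either $k\le m_\ell$, or $k>m_\ell$ and some $j\le m_\ell$ has $I_k(X_j)=1$ and $L_k(X_j)\le v$.

Every index $k$ in the statement is exposed. Being exposed is an $\mathcal F_{k-1}$-measurable event, and at most $\min\{n_\ell,m_\ell+m_\ell v\}\le2b_\ell$ indices are exposed. Once $\eta v\ge t_0$, the probability that some exposed index has $Z_k<-\eta v$ is therefore at most $2b_\ell G(\eta v)$.

Now let $n_\ell<n\le n_{\ell+1}$. By monotonicity, $n_\ell a_n\le V_{n_\ell}\le v$ and $i_n\ge m_\ell$, so that

$$\min\{1,i_na_n\}\ge a_nb_\ell/v.$$

Also $V_n\le2v$, and the $a_n$ in this range sum to at least $v-1\ge v/2$ when $\ell\ge1$. Consequently,

$$b_\ell G(\eta v)\le2\sum_{n_\ell<n\le n_{\ell+1}}\min\{1,i_na_n\}\,G(\eta V_n/2).$$

The right side is summable in $\ell$ by (C2), and the Borel–Cantelli lemma applies. □

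The remaining errors satisfy a deviation bound of any polynomial order.

**Lemma 3.** *Let $\varepsilon,A>0$ and $0<\eta\le\varepsilon(p-1)/(4A)$. For all sufficiently large $v$, every selection rule satisfies*

$$\mathbb P\Big(\exists n:\ \sum_{k\le n}J_k\le v\ \text{ and }\ \sum_{k\le n}J_k\max\{Z_k,-\eta v\}<-\varepsilon v\Big)\le v^{-A}.$$

*Proof.* Let $\lambda=2A\log v/(\varepsilon v)$ and $U(x)=\min\{-Z(x),\eta v\}$. Then $\mathbb EU(x)\le0$ and $e^{\lambda\eta v}\le v^{(p-1)/2}$.

The function $e^y-1-y$ is at most $\min\{y^2,|y|\}$ for $y\le0$, and at most $y^pe^y$ for $y\ge0$. Therefore

$$\mathbb Ee^{\lambda U(x)}\le1+\lambda\Big[\mathbb E\min\{\lambda(Z(x)^+)^2,Z(x)^+\}+\lambda^{p-1}v^{(p-1)/2}\,\mathbb E(Z(x)^-)^p\Big].$$

As $v\to\infty$, both terms in brackets tend to zero uniformly in $x$, the first by uniform integrability. So $\mathbb Ee^{\lambda U(x)}\le e^{\lambda\varepsilon/2}$ for all $x$ when $v$ is large.

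With $U_k=\min\{-Z_k,\eta v\}$, the process $\exp\{\lambda\sum_{k\le n}J_k(U_k-\varepsilon/2)\}$ is then a nonnegative supermartingale starting at one. On the event in the statement it exceeds $e^{\lambda\varepsilon v/2}=v^A$. The maximal inequality gives the result. □

An adaptive sampler may make $L_n(X_j)$ far larger than $V_n$. The following criterion handles this by examining each point at the scale of its own count.

**Lemma 4.** *Let $V_n\to\infty$ and $c'>0$. Suppose that for each $\varepsilon>0$, w.p.1, for all large $\ell$ and all $j\le m_\ell$,*

$$L_{n_{\ell-1}}(X_j)\ge c'2^\ell,\tag{7}$$

$$M_n(X_j)\ge-\varepsilon2^\ell\quad\text{whenever }n\le n_\ell\text{ and }L_n(X_j)\le2^\ell.\tag{8}$$

*Then SOSA converges.*

*Proof.* Let $n$ be large and $j\le i_n$. Applying (7) at the level with $n_{\ell-1}<n\le n_\ell$ gives $L_n(X_j)\ge c'V_n$.

Let $\ell'$ be the least integer with $2^{\ell'}\ge\max\{V_n,L_n(X_j)\}$. Then $\ell'\ge\ell$, $n\le n_{\ell'}$ and $j\le m_{\ell'}$. By (8),

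$$M_n(X_j)\ge-2\varepsilon\max\{V_n,L_n(X_j)\}\ge-2\varepsilon\max\{1,1/c'\}\,L_n(X_j).$$

Since $\varepsilon$ is arbitrary, (6) gives $\liminf_n\min_{j\le i_n}[\hat f_n(X_j)-f(X_j)]\ge0$. Together with Theorem 1, this yields

$$f^*\le f(x_n^*)\le\hat f_n^*+o(1)\le f^*+o(1).\qquad\square$$

We come to the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

**(a)** *If Assumptions 3 and 4, (C1) and (C2) hold, then SOSA converges.*

*For the converse, let $g(x,\xi)=f(x)+\xi$, where $\xi$ has the law of an arbitrary nondegenerate mean-zero variable $\zeta$. Suppose that $f$ has a minimizer in a piece of dimension $d^*$.*

**(b)** *If (C1) fails, there is a sampler satisfying Assumption 4 for which the original algorithm has $\liminf_n\hat f_n^*<f^*$ w.p.1.*

**(c)** *If $V_n\to\infty$ and (C2) fails, then $\liminf_n\hat f_n^*<f^*$ w.p.1 under pure random search, $q_n=\mu$.*

*Consequently, for given $S$, $(r_n)$, $(i_n)$ and nondegenerate $\zeta$ as in Assumption 3, the original algorithm converges for all problems and samplers satisfying Assumptions 2–4 if and only if (C1) and (C2) hold.*

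*Proof of (a).* By (C1), $V_n\to\infty$ and $m_\ell=o(v)$, where $v=2^\ell$. We verify the hypotheses of Lemma 4.

For large $\ell$ and $j\le m_\ell$,

$$V_{n_{\ell-1}}-V_j\ge v/2-1-m_\ell\ge v/4.$$

By Lemma 1, the probability that (7) with $c'=c/8$ fails for some $j\le m_\ell$ is at most $ve^{-cv/32}$. This is summable in $\ell$.

Next apply Lemma 3, with $A=2$, to the rules $J_k=\mathbf 1\{k>j\}I_k(X_j)$ for $j\le m_\ell$. Their exceptional events have total probability at most $1/v$, which is also summable. By Lemma 2, the truncation in Lemma 3 eventually has no effect. Thus w.p.1, for all large $\ell$,

$$\sum_{j<k\le n}I_k(X_j)Z_k\ge-\varepsilon v\quad\text{whenever }j\le m_\ell,\ n\le n_\ell,\ L_n(X_j)\le v.$$

The terms with $k\le j$ contribute at least $-\sum_{k\le m_\ell}Z_k^-$. Chow's strong law [11, Theorem 2.18] states that $n^{-1}\sum_{k\le n}D_k\to0$ w.p.1 for martingale differences with $\sum_kk^{-p}\mathbb E|D_k|^p<\infty$, where $1\le p\le2$. Applied to $D_k=Z_k^--\mathbb E[Z_k^-\mid\mathcal F_{k-1}]$, it gives

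$$\sum_{k\le m_\ell}Z_k^-=O(m_\ell)=o(v)\quad\text{w.p.1}.$$

Hence (8) holds with $2\varepsilon$ in place of $\varepsilon$, which proves (a).

*Preparation for (b) and (c).* Let $S_1$ have dimension $d^*$ and contain a minimizer, and let $\Pi$ be its affine hull. The lower-dimensional pieces are closed and $\mu_1$-null. So for any $\eta>0$ there are $z\in S_1$ and $\rho>0$ such that:

- $B(z,2\rho)$ meets no piece of dimension below $d^*$;
- $B(z,2\rho)\cap\Pi\subset S_1$;
- $f\le f^*+\eta$ on $B(z,2\rho)\cap S$.

Let $Q=B(z,\rho)\cap\Pi$, and choose $k_0\ge1$ with $2r_k\le\rho$ for $k>k_0$. Define

$$H_n(x)=\sum_{k\le n}I_k(x)(Y_k-f^*+\eta).$$

If $H_n(X_j)<0$ for some $j\le i_n$, then $\hat f_n^*<f^*-\eta$. With $C_0=k_0(\max_Sf-f^*)$,

$$H_n(x)\le C_0+2\eta L_n(x)+M_n(x)\quad\text{for }x\in Q.\tag{9}$$

We also use Doob's optional skipping theorem [6]. For additive noise, it says that the errors picked out by a selection rule form an initial segment of an iid sequence with the law of $\zeta$.

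*Proof of (b).* There is $\Lambda<\infty$ such that $V_n\le\Lambda i_n$ for infinitely many $n$. Set

$$\kappa=\mathbb E\zeta^->0,\qquad\eta=\frac{\kappa}{16(1+c_2\Lambda)}.$$

Starting from $N_0=k_0$, choose $N_1<N_2<\cdots$ with $V_{N_t}\le\Lambda i_{N_t}$ and $i_{N_t}\ge4tN_{t-1}$. The sampler uses $\mu$ up to iteration $N_0$ and then works in rounds. In round $t$, write

$$N'=N_{t-1},\qquad N=N_t,\qquad m=i_N,\qquad h=\lfloor m/2\rfloor.$$

Fix a unit vector $\mathbf u$ parallel to $\Pi$, and put $\sigma_k=8^{-k}r_N$ and $z_{N'}=z$. The round has three phases.

1. For $N'<k\le h$, let $A_k=B(z_{k-1}+r_k\mathbf u,\sigma_k)\cap\Pi$, and sample from $\frac12\mu+\frac12\mathrm{Unif}(A_k)$. Then set $z_k=z_{k-1}+4\sigma_k\mathbf u$ if $Y_k<f(X_k)$, and $z_k=z_{k-1}-4\sigma_k\mathbf u$ otherwise.
2. Write $Q_k=B(z_k,\sigma_k)\cap\Pi$ for $N'\le k\le h$. For $h<k\le m$, sample from $\frac12\mu+\frac12\mathrm{Unif}(Q_h)$.
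3. For $m<k\le N$, sample from $\mu$.

The sets $Q_k$ are nested subsets of $Q$, and $A_k\subset B(z,2\rho)\cap\Pi\subset S_1$. Thus Assumption 4 holds with $\delta=1/2$.

The centers of $A_k$ and $Q_k$ are at distance $r_k-4\sigma_k$ if $Z_k<0$, and at distance $r_k+4\sigma_k$ otherwise. Both sets have radius $\sigma_k$. Therefore

$$I_k(x)=\mathbf 1\{Z_k<0\}\quad\text{for all }x\in Q_h\text{ and all }N'<k\le h\text{ with }X_k\in A_k.\tag{10}$$

Let $j$ be the first index in $(h,m]$ with $X_j\in Q_h$, and put $j=m$ if there is none. The event $\{X_j\in Q_h\}$ has probability at least $1-2^{-(m-h)}$, and we work on it. For $N'<k\le h$, the relation $I_k(X_j)=1$ implies $X_k\in B(z_{k-1},2r_k)$. Hence (10) gives

$$\begin{aligned}M_N(X_j)\le{}&-\sum_{N'<k\le h}\mathbf 1\{X_k\in A_k\}Z_k^-+\sum_{j<k\le N}I_k(X_j)Z_k\\&+\sum_{k\le N'}|Z_k|+\sum_{N'<k\le h}\mathbf 1\{X_k\in B(z_{k-1},2r_k)\setminus A_k\}|Z_k|+\sum_{h<k\le j}|Z_k|.\end{aligned}\tag{11}$$

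We estimate these sums as $t\to\infty$. The three in the second line have expectations at most

$$N'\,\mathbb E|\zeta|,\qquad 2^{d^*}c_2V_m\,\mathbb E|\zeta|,\qquad 2\,\mathbb E|\zeta|,$$

respectively. Each is $o(m)$, because $N'\le m/(4t)$ and $a_n\to0$.

In the first sum, each event $\{X_k\in A_k\}$ has conditional probability at least $1/2$. By Chebyshev's inequality for martingales, at least $m/4-o_{\mathbb P}(m)$ of them occur. Optional skipping and the law of large numbers show that the first term of (11) is at most $-\kappa m/4+o_{\mathbb P}(m)$.

Given $\mathcal G_m$, the indicators $I_k(X_j)$ for $m<k\le N$ are independent. By (4), their total mean is at most $c_2V_N\le c_2\Lambda m$. Thus

$$L_N(X_j)\le(1+c_2\Lambda)m+o_{\mathbb P}(m).$$

The sequence $\mathbf 1\{j<k\le N\}I_k(X_j)$ is a selection rule. The second term of (11) is therefore a partial sum of $O_{\mathbb P}(m)$ centered iid variables, and it is $o_{\mathbb P}(m)$ by the strong law.

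Substituting in (9),

$$H_N(X_j)\le2\eta(1+c_2\Lambda)m-\frac{\kappa m}4+o_{\mathbb P}(m)=-\frac{\kappa m}8+o_{\mathbb P}(m).$$

Since $j\le i_N$, we obtain $\mathbb P(\hat f^*_{N_t}<f^*-\eta)\to1$. These events therefore occur infinitely often w.p.1, which proves (b). Convergence in probability fails as well.

*Proof of (c).* Put $\omega_n=\min\{1,i_na_n\}$, and fix $\varepsilon>0$ with $\sum_n\omega_nG(\varepsilon V_n)=\infty$. Let $c_3=2^{d^*}c_2$ and $\eta=\varepsilon/(64c_3)$. With $Q$ chosen for this $\eta$, set

$$b=\min\Big\{1,\frac{c_1\mu(Q)}{2c_2^2}\Big\},\qquad\nu_n=\min\{i_n,\ n-1,\ \lfloor b/a_n\rfloor\}.$$

For large $n$, we have $b\omega_n/2\le\nu_na_n\le\min\{b,\omega_n\}$.

Call $j\le\nu_n$ *good at time $n$* if $X_j\in Q$ and $H_{n-1}(X_j)\le\varepsilon V_n/2$. Condition on $X_j=x\in Q$. By (4), the mean of $L_{n-1}(x)$ is at most $k_0+1+c_3V_n$, which is at most $2c_3V_n$ for large $n$. Hence $L_{n-1}(x)\le8c_3V_n$ with probability at least $3/4$.

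Under pure random search, the errors are independent of all sample points and radii. By the strong law, the probability that $L_{n-1}(x)\le8c_3V_n$ and $M_{n-1}(x)>\varepsilon V_n/8$ tends to zero, uniformly in $x$ and $j$. So (9) shows that, for large $n$, each $j\le\nu_n$ is good with probability at least $\mu(Q)/2$.

Let $\mathcal U_n$ be the union of the balls $B(X_j,r_n)$ over the good $j$. It is determined by $\mathcal G_{n-1}$, and $\mu(\mathcal U_n)\le c_2\omega_n$ for large $n$. A ball of radius $r_n$ that meets $Q$ lies in $B(z,2\rho)$. By (4), two given earlier points therefore both lie in $Q\cap B(X_n,r_n)$ with probability at most $(c_2a_n)^2$. Bonferroni's inequality and (3) give, for large $n$,

$$\mathbb E\mu(\mathcal U_n)=\mathbb P(X_n\in\mathcal U_n)\ge\tfrac12c_1\mu(Q)\nu_na_n-\tfrac12c_2^2(\nu_na_n)^2\ge c_4\omega_n,$$

where $c_4=bc_1\mu(Q)/8$.

Let $E_n=\{X_n\in\mathcal U_n,\ Z_n<-\varepsilon V_n\}$, so that $\mathbb P(E_n\mid\mathcal G_{n-1})=\mu(\mathcal U_n)G(\varepsilon V_n)$. Starting both sums at a fixed large index, define

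$$\Sigma_N=\sum_{n\le N}\mathbb P(E_n\mid\mathcal G_{n-1}),\qquad W_N=\sum_{n\le N}\omega_nG(\varepsilon V_n).$$

Then $\Sigma_N\le c_2W_N$ and $\mathbb E\Sigma_N\ge c_4W_N$. It follows that $\mathbb P(\Sigma_N\ge c_4W_N/2)\ge c_4/(2c_2)$. Since $W_N\to\infty$, we have $\Sigma_\infty=\infty$ with positive probability. By Lévy's conditional Borel–Cantelli lemma, $E_n$ occurs infinitely often with positive probability.

On $E_n$, some $j\le i_n$ has $H_n(X_j)\le2\eta-\varepsilon V_n/2$. Hence the event

$$\Big\{\liminf_n\ \min_{j\le i_n}H_n(X_j)/V_n<0\Big\}$$

has positive probability. A finite permutation of the iid triples $(X_k,\theta_k,\xi_k)$ leaves $\{X_j:j\le i_n\}$ unchanged for large $n$. It changes $H_n(x)$ by an amount bounded uniformly in $n$ and $x$. Because $V_n\to\infty$, the event is invariant under such permutations, and the Hewitt–Savage zero-one law gives it probability one. This proves (c).

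Finally, (C1) implies $V_n\to\infty$, so (b) and (c) cover every way in which the two conditions can fail. □

The criterion simplifies in the most common situations.

**Corollary 1.** *(i) If $\mathbb E(\zeta^-)^2<\infty$, then (C1) implies (C2).*

*(ii) Let $r_n\asymp n^{-(1-\gamma)/d^*}$ and $i_n\asymp n^s$, with $0<\gamma<1$ and $0<s\le1$. Then (C1) holds if and only if $s<\gamma$, and (C2) holds if and only if*

$$\mathbb E(\zeta^-)^{p^*}<\infty,\qquad p^*=\frac{\min\{1,s+\gamma\}}{\gamma}.$$

*Proof.* The series in (C2) equals $\mathbb E\,\Phi(\zeta^-/\varepsilon)$, where $\Phi(t)=\sum_{n:V_n<t}\min\{1,i_na_n\}$. Under (C1), $i_n\le CV_n$ for some $C$, so $\Phi(t)\le Ct^2$. This proves (i).

In (ii), $V_n\asymp n^\gamma$ and $\min\{1,i_na_n\}\asymp n^{\min\{1,s+\gamma\}-1}$. Hence $\Phi(t)\asymp t^{p^*}$ as $t\to\infty$. □

Since $p^*>1$, the moment requirement in Assumption 3 is automatic for polynomial schedules that satisfy (C2). For general schedules, we make no sufficiency claim when $\zeta^-$ has no moment above the first.

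If $s<\gamma$, then $p^*<2$. Noise of uniformly bounded variance satisfies Assumption 3 with tails of order $t^{-2}$, by Chebyshev's inequality. For such noise, the convergence in probability noted in [12, 13] is therefore almost sure convergence, and it holds for every $\gamma\in(0,1)$.

The sufficiency proof needs no Euclidean structure.

**Corollary 2.** *Let $S$ be a compact metric space, let Assumptions 2 and 3 hold, and let $r_n\to0$. Suppose that (5), (C1) and (C2) hold for some nonincreasing sequence $a_n\in(0,1]$, with $V_n=\sum_{k\le n}a_k$. Then SOSA converges.*

*Proof.* These are the only properties used in (6), Lemmas 1–4, Theorem 1 and Theorem 2(a). □

Taking $a_n=n^{\gamma-1}$ and a bounded $\zeta$ recovers [13, Theorem 2], including nonmonotone radii. Taking $a_n=\delta_nr_n^{d^*}$ covers samplers with $q_n\ge\delta_n\mu$ and $\delta_n\downarrow0$, whose exploration vanishes.

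## 4. The Case of Randomized Radii or a Diffuse Sampler

The sampler in Theorem 2(b) places points exponentially close to the boundary of a ball. We now show that slowing is unnecessary once such precision is ruled out.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $r_n=\Omega(n^{-\beta})$ for some $\beta<1/d^*$. Suppose that either*

*(i) the radii are randomized, or*

*(ii) the radii are the original ones, and $q_n\le Cn^\alpha\mu$ for some constants $C,\alpha$.*

*Then for every slowing sequence, including $i_n=n$, condition (C2) implies that SOSA converges. In either setting, (C2) is also necessary for convergence on all such problems and samplers.*

*Proof.* We have $V_n=\Omega(n^{1-\beta d^*})$, so $V_n\to\infty$. Pure random search is allowed in both settings, so necessity follows from Theorem 2(c).

For sufficiency, let $0<w\le1$ and $z\in S$, and define

$$J_k(z)=\mathbf 1\{\|X_k-z\|<R_k-w\},\qquad\Gamma_k(z)=\mathbf 1\big\{\big|\|X_k-z\|-R_k\big|\le w\big\}.$$

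We claim that there are constants $k_1,C_1,\alpha_1$, independent of $z$ and $w$, such that

$$\mathbb P(\Gamma_k(z)=1\mid\mathcal G_{k-1})\le C_1k^{\alpha_1}\sqrt w\quad\text{for }k>k_1.\tag{12}$$

In case (i), conditioning also on $X_k$ bounds the probability by $2w/r_k$, and (12) follows.

In case (ii), every line meets the shell $\{y:|\|y-z\|-r_k|\le w\}$ in a set of length at most

$$2\sqrt{(r_k+w)^2-((r_k-w)^+)^2}\le4\sqrt w.$$

By Fubini's theorem, the shell has $\mu_i$-measure $O(\sqrt w)$ whenever $d_i\ge1$. For large $k$, an isolated point of $S$ either equals $z$ or is at distance at least $2r_k$ from it. It can then lie in the shell only if $w\ge r_k$, in which case the probability is trivially at most $\sqrt{w/r_k}$. Together with $q_k\le Ck^\alpha\mu$, this proves (12).

Put $v=2^\ell$. The lower bound on $V_n$ shows that $n_\ell$ is at most polynomial in $v$. We can therefore fix $\tau>0$ so that, with $w=v^{-\tau}$ and $\ell$ large, the bounds (12) sum to at most $1/v$ over $k_1<k\le n_\ell$.

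Choose a deterministic $w$-net $\mathcal N_\ell\subset S$ with $O(v^{\tau d})$ points, and let $A=\tau d+1$. Fix $0<\varepsilon\le c/32$, and set

$$\eta=\frac{\varepsilon(p-1)}{4A},\qquad\lambda=\frac{A\log v}{\varepsilon v},\qquad D_k(z)=\Gamma_k(z)\big(1+\min\{Z_k^-,\eta v\}\big).$$

For large $v$ we have $e^{\lambda(1+\eta v)}\le2v$, and so

$$\mathbb E[e^{\lambda D_k(z)}\mid\mathcal G_{k-1}]\le1+2v\,\mathbb P(\Gamma_k(z)=1\mid\mathcal G_{k-1}).$$

Iterating and applying Markov's inequality gives

$$\mathbb P\Big(\sum_{k_1<k\le n_\ell}D_k(z)>\varepsilon v\Big)\le e^2v^{-A}.$$

The terms with $k\le k_1$ total at most $k_1+\sum_{k\le k_1}Z_k^-$, which depends on neither $z$ nor $\ell$.

Combine this estimate with Lemma 1 for $j=0$ and with Lemma 3, and take a union bound over $\mathcal N_\ell$. The total exceptional probability is $O(1/v)$. Thus w.p.1, for all large $\ell$ and all $z\in\mathcal N_\ell$,

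$$\sum_{k\le n_\ell}D_k(z)\le2\varepsilon v,\qquad L_{n_{\ell-1}}(z)\ge cv/8,\tag{13}$$

$$\sum_{k\le n}J_k(z)\max\{Z_k,-\eta v\}\ge-\varepsilon v\quad\text{whenever }\sum_{k\le n}J_k(z)\le v.\tag{14}$$

Given $j\le m_\ell$, choose $z\in\mathcal N_\ell$ within distance $w$ of $X_j$. Both $I_k(X_j)$ and $I_k(z)$ lie between $J_k(z)$ and $J_k(z)+\Gamma_k(z)$. By (13),

$$L_{n_{\ell-1}}(X_j)\ge cv/8-2\varepsilon v\ge cv/16.$$

If $n\le n_\ell$ and $L_n(X_j)\le v$, then $\sum_{k\le n}J_k(z)\le v$. Lemma 2, (13) and (14) now give

$$M_n(X_j)=\sum_{k\le n}I_k(X_j)\max\{Z_k,-\eta v\}\ge-\varepsilon v-\sum_{k\le n}D_k(z)\ge-3\varepsilon v.$$

Since $\varepsilon$ can be taken arbitrarily small, Lemma 4 completes the proof. □

**Corollary 3.** *In either setting of Theorem 3, let $i_n=n$ and $r_n\asymp n^{-(1-\gamma)/d^*}$ with $0<\gamma<1$. Then SOSA converges for all admissible problems and samplers if and only if $\mathbb E(\zeta^-)^{1/\gamma}<\infty$.*

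*Proof.* Combine Theorem 3 with Corollary 1(ii) for $s=1$. □

## 5. Examples

The examples below apply the criteria to samplers satisfying Assumption 4. They concern asymptotic guarantees, not performance under a finite budget.

**A mixed-integer test problem.** The experiment in [13] has bounded noise and $d^*=3$. It uses radii of order $n^{-0.03}$ and slowing order $s=0.9$. After 12,000 iterations the radius is still about 75% of its initial value, and only about 4,700 points are eligible to be reported.

For radii of order $n^{-\beta}$, the theorem of [13] requires $\beta<1/6$. Theorem 2 allows every $\beta\le1/3$, with a suitable slowing sequence. With randomized radii, every $\beta<1/3$ is allowed and all sampled points are eligible.

**Rapidly shrinking balls.** Let $r_n=n^{-1/d^*}$, so that $V_n\sim\log n$, and let $\zeta$ have finite positive variance. The original algorithm is guaranteed to converge exactly when $i_n=o(\log n)$. More generally, for such noise, a valid slowing sequence exists exactly when $\sum_nr_n^{d^*}=\infty$.

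**Infinite variance.** Let $\mathbb P(\zeta<-t)\asymp t^{-3/2}$, and use the schedules of Corollary 1(ii). Condition (C2) reads $p^*<3/2$. The original algorithm is therefore guaranteed to converge exactly when

$$\gamma>\tfrac23\ \text{ and }\ s<\gamma,\qquad\text{or}\qquad\gamma\le\tfrac23\ \text{ and }\ s<\tfrac\gamma2.$$

Randomizing the radii removes the restriction on $s$ in the first range, but not in the second. The slowing sequence thus serves two purposes. Through (C1) it limits selection bias from the sampler, which randomization can remove. Through (C2) it limits exposure to large negative errors, which affect even pure random search.
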